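# A SHORT PROOF OF THE MINIMAX RATES FOR RECOVERING SETS WITH SMOOTH BOUNDARIES

Claude

*Autonomous unpublished manuscript*

We give a short proof of the minimax rates of Mammen and Tsybakov for convex sets and for sets with smoothly parametrised boundaries. The data are a noisy binary picture or a sample from a density with two levels. All upper bounds come from one exponential moment calculation. They assume a uniform design in the first model and, in the second, that the lower level is zero or that the volume of the set is bounded away from one. In the last case the constant is free of the volume bound once the effective sample size is large, and an example shows that some such proviso is necessary. All lower bounds, including those for arbitrary designs, come from one randomly translated hypercube argument.

**1. Introduction.** The minimax theory of boundary fragments is set out in Korostelev and Tsybakov (1993). Mammen and Tsybakov (1995), cited below as MT, extended it to the smoothness classes of Dudley (1974) and to convex sets. For $n$ observations with contrast $a_n$, dimension $N$ and smoothness $\gamma$, they found the optimal rate

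$$\varepsilon_n=(na_n^2)^{-\gamma/(\gamma+N-1)},\tag{1.1}$$

with $\gamma=2$ for convex sets. Later analyses of edge estimation rest on Talagrand's inequality and chaining [Massart and Nédélec (2006)], on exponential moments [Brunel (2013), Syring and Martin (2020)] or on Bernstein's inequality [Kim and Ohn (2026)]. They concern regression models. We know of no second proof of the whole result of MT, which includes a density model with vanishing contrast and lower bounds for every design.

Here we prove their Theorems 4.1, 4.2, 5.1 and 5.2, with one necessary correction concerning a constant (Remarks 1 and 3). The proof is shortened in two places.

For the upper bounds MT maximise the likelihood over a net. In the density model the normalising constant depends on the unknown set, and this leads to affinity estimates in two regimes and an expansion of the likelihood ratio. Bernstein's inequality is used for each model, and the pieces are joined by a lemma with two alternative hypotheses. We use instead the fact that the two levels of a density on the unit cube lie on opposite sides of 1. One can therefore write down a threshold between them without knowing the normalising constant. A single linear criterion then serves in both models, and its analysis rests on $e^x\le 1+x+x^2$ for $|x|\le1$.

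For the lower bounds MT select strips, and then cells within strips, that contain few design points. They treat the two models and the two classes separately. We translate a perturbed ball at random and bound the affinity linearly in the number of design points. Fubini's theorem then replaces the selection, and the four cases are proved together.

No lemma of MT is used. Apart from textbook facts, we quote only the covering bounds for Hölder functions and for convex sets, which are stated in the Appendix.

**2. Classes of regions.** Let $N\ge2$, $\gamma\ge1$, $L>0$ and $Q=[0,1]^N$, and let $k$ be the largest integer strictly below $\gamma$. Fix $C^\infty$ diffeomorphisms $F_1,\dots,F_J$ from the open unit ball $U$ of $\mathbb R^{N-1}$ onto open sets $V_1,\dots,V_J$ that cover the sphere $S^{N-1}$. A map $g:S^{N-1}\to Q$ belongs to $\mathscr F_{\gamma,L}$ if every coordinate $\varphi$ of every $g\circ F_i$ satisfies

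$$|\varphi^{(k)}(x)-\varphi^{(k)}(y)|\le L|x-y|^{\gamma-k},\qquad x,y\in U,$$

where $\varphi^{(k)}$ collects the partial derivatives of order $k$.

The region $G(g)$ is the range of $g$ together with those other points $x$ for which $g$ is not null-homotopic in $\mathbb R^N\setminus\{x\}$. It is closed, because a homotopy that avoids $x$ avoids a neighbourhood of $x$. Dudley's class is

$$\mathscr G_{\gamma,L}=\{G(g)\cap Q: g\in\mathscr F_{\gamma,L}\}.$$

Throughout, $\mathscr G$ is either $\mathscr G_{\gamma,L}$ or the class of closed convex subsets of $Q$. In the latter case we put $\gamma=2$. We write $\lambda$ for Lebesgue measure and $d(A,B)=\lambda(A\,\Delta\, B)$. Positive constants $c,C,K$ depend only on $N,\gamma,L$ and the fixed charts, and $C_q$ depends also on $q$. The values of $c$, $C$ and $C_q$ may change from line to line.

**3. Observation models.** Let $0<a=a_n\le1/2$, and let $\varepsilon=\varepsilon_n$ be given by (1.1). The unknown set is $G\in\mathscr G$.

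MODEL 1 (Edge estimation). The data are points $X_i\in Q$ and colours

$$Y_i=(2\cdot 1_G(X_i)-1)\xi_i,\qquad i=1,\dots,n.$$

The signs $\xi_i$ are i.i.d. with $P(\xi_i=1)=1/2+a$. They are independent of the design $(X_1,\dots,X_n)$, whose law does not involve $G$.

MODEL 2 (Density with two levels). Here $\lambda(G)>0$, and $X_1,\dots,X_n$ are i.i.d. on $Q$ with density $f_G=b_G/Z_G$, where

$$b_G=\tfrac12-a+2a\,1_G,\qquad Z_G=\int_Q b_G .$$

Note that $\lambda(G)/2\le Z_G\le1$. To treat the models together, we set $Y_i=1$ in Model 2.

For $a=1/2$, Model 2 is the problem of estimating the support of a uniform density. In general $G$ is a level set of $f_G$. Level sets at a given level are classically estimated by maximising the empirical excess mass [Hartigan (1987), Müller and Sawitzki (1991), Polonik (1995), Tsybakov (1997)], and Brunel (2018) notes that this covers uniform supports. We use the same criterion, at a level that we have to choose.

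**4. Upper bounds on the risk.**

THEOREM 4.1. *In each of the following cases there is an estimator $G_n^*$ for which the stated bound holds for all $n\ge1$, all $q>0$ and all admissible $G\in\mathscr G$.*

(i) *In Model 1 with $X_1,\dots,X_n$ independent and uniform on $Q$,*

$$E_G\,d^q(G_n^*,G)\le C_q\,\varepsilon_n^q.\tag{4.1}$$

(ii) *In Model 2 with $a=1/2$, the bound (4.1) holds.*

(iii) *In Model 2 with any $a$, and with $\lambda(G)\le1-\delta$ for a known $\delta\in(0,1)$,*

$$E_G\,d^q(G_n^*,G)\le C_q\Big[\varepsilon_n^q+\exp\Big(-\frac{\delta^2}{48\,\varepsilon_n}\Big)\Big].\tag{4.2}$$

Since $d\le1$ on subsets of $Q$, we may assume $\varepsilon\le1$. Put

$$H=na^2\varepsilon=\varepsilon^{-(N-1)/\gamma}\ge1 .$$

Lemma A.1 gives a family $\mathscr N$ of at most $e^{KH}$ closed subsets of $Q$ such that each $G\in\mathscr G$ lies in some $B\in\mathscr N$ with $\lambda(B\setminus G)\le\varepsilon$. For a threshold $\kappa$, let $\hat G_\kappa$ be the first maximiser, in a fixed ordering of $\mathscr N$, of

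$$S(A)=\sum_{i=1}^nY_i1_A(X_i)-n\kappa\lambda(A).$$

We take $G_n^*=\hat G_0$ in case (i) and $G_n^*=\hat G_{1/2}$ in case (ii). In case (iii) we take

$$G_n^*=\begin{cases}\hat G_{1+a/3},&\text{if }\lambda(\hat G_{1+\delta a})\le1/2,\\ \hat G_{1-a/3},&\text{otherwise.}\end{cases}\tag{4.3}$$

The estimator $\hat G_{1+\delta a}$ already attains the rate $\varepsilon_n$. The second step serves only to remove $\delta$ from the constant.

REMARK 1. In case (ii) MT assume a lower bound on $\lambda(G)$, which is not needed here. In case (iii) they assume that $a_n\to0$ and that all sets lie in a set $\mathscr D$ with $\lambda(\mathscr D)<1$. This is covered by taking $\delta=1-\lambda(\mathscr D)$.

The right-hand side of (4.2) is at most $C_q\delta^{-2q}\varepsilon_n^q$ for every $n$. It is at most $C_q\varepsilon_n^q$ as soon as $na_n^2$ exceeds a number depending on $\delta,q,N,\gamma$. Thus, whenever the rate tends to zero, (4.1) holds for all large $n$. MT state a constant independent of $\mathscr D$ without this proviso, although the constant in their proof depends on $\mathscr D$. Read literally, that statement is false; see Remark 3.

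REMARK 2. In Model 1, $S$ is equivalent to the criterion of MT, and the use of outer approximations is also theirs. Summing exponential moments over a finite class is standard [see, e.g., Zhang (2006)]. For edge estimation the closest calculation is in Brunel (2013), and we claim no novelty for case (i) taken alone. In a regression model with fixed contrast, Syring and Martin (2020) use a threshold between two unknown levels and suggest tuning it by a preliminary estimate. What is added here is the reduction of Model 2 to the same calculation, uniformly in $a$.

In the setting of Theorem 4.1, let $p$ be the density of $X_1$ and let $m(x)=p(x)E_G(Y_1\mid X_1=x)$. In Model 1, $p=1$ and $m=2a(2\cdot1_G-1)$. In Model 2, $p=m=f_G$. We say that a threshold $\kappa\le3/2$ has *margin* $s\in(0,1]$ if

$$m-\kappa\ge sa\ \text{ on }G,\qquad sa\le\kappa-m\le5a\ \text{ on }Q\setminus G.\tag{4.4}$$

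LEMMA 4.2. *If $\kappa$ has margin $s$, then*

$$E_G\exp\Big(\frac{s^2\,d(\hat G_\kappa,G)}{8\varepsilon}\Big)\le e^{K+2}.$$

*In particular, $E_G\,d^q(\hat G_\kappa,G)\le C_q(\varepsilon/s^2)^q$ for all $q>0$.*

PROOF. Put $w=|m-\kappa|$, $W(A)=\int_{A\Delta G}w$ and $t=sa/4\le1/8$. Since $p\le3/2+w$ and $w\ge sa$, we have $tp\le w/2$.

Fix $B\in\mathscr N$ with $B\supseteq G$ and $\lambda(B\setminus G)\le\varepsilon$, so that $W(B)\le5a\varepsilon$. For $A\in\mathscr N$ let $\psi=1_A-1_B$. The signs in (4.4) and the triangle inequality give, respectively,

$$\int\psi\,(m-\kappa)=W(B)-W(A),\qquad\int|\psi|\,w\le W(A)+W(B).$$

From $e^x\le1+x+x^2$ for $|x|\le1$ we get $E_Ge^{tY_1\psi(X_1)}\le\exp(t\int\psi m+t^2\int|\psi|p)$. By independence,

$$E_G\,e^{t[S(A)-S(B)]}\le\exp\Big(nt\int\psi\,(m-\kappa)+\frac{nt}2\int|\psi|\,w\Big)\le e^{nt[3W(B)-W(A)]/2}.$$

Since $S(\hat G_\kappa)\ge S(B)$,

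$$E_G\,e^{ntW(\hat G_\kappa)/2}\le\sum_{A\in\mathscr N}e^{ntW(A)/2}\,E_G\,e^{t[S(A)-S(B)]}\le e^{KH+3ntW(B)/2}\le e^{(K+2)H}.$$

The exponent on the left is at least $Hs^2d(\hat G_\kappa,G)/(8\varepsilon)$. As $H\ge1$, Jensen's inequality gives the first claim. The second follows from $x^q\le C_qe^x$ for $x\ge0$. □

PROOF OF THEOREM 4.1. In case (i) the threshold 0 has margin 1. In case (ii) we have $m\ge1$ on $G$ and $m=0$ elsewhere, so the threshold $1/2$ has margin 1. Lemma 4.2 gives (4.1) in both cases.

In case (iii) write $v=\lambda(G)$. Then $m=1+2a(1_G-v)/Z_G$ with $v/2\le Z_G\le1$, and so

$$m\ge1+2a(1-v)\ \text{ on }G,\qquad1-4a\le m\le1-2av\ \text{ on }Q\setminus G.$$

Hence $1+sa$ has margin $s$ if $v\le1-s$, and $1-sa$ has margin $s$ if $v\ge s$. In particular, $1+\delta a$ has margin $\delta$. By Lemma 4.2 and Markov's inequality,

$$P_G\{d(\hat G_{1+\delta a},G)>1/6\}\le e^{K+2}\exp\big(-\delta^2/(48\varepsilon)\big).$$

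Outside this event, the first line of (4.3) is used only if $v\le2/3$, and the second only if $v\ge1/3$. The selected threshold then has margin $1/3$. Therefore

$$d^q(G_n^*,G)\le\sum_\kappa d^q(\hat G_\kappa,G)+1\{d(\hat G_{1+\delta a},G)>1/6\},$$

where the sum is over the nonrandom set of those $\kappa\in\{1-a/3,\,1+a/3\}$ that have margin $1/3$. Taking expectations and applying Lemma 4.2 proves (4.2). □

**5. Lower bounds on the minimax risk.** The design in Model 1 may now have any law. For example, it may be deterministic. An estimator is any set whose indicator is jointly measurable in the point and the data.

THEOREM 5.1. *Suppose that $na^2\ge1$. In both models, every estimator $\hat G$ satisfies*

$$\sup_{G\in\mathscr G}P_G\{d(\hat G,G)\ge c\,\varepsilon_n\}\ge\tfrac1{16}.$$

*Consequently $\sup_{G\in\mathscr G}E_G\,d^q(\hat G,G)\ge(c\,\varepsilon_n)^q/16$ for all $q>0$. The constant $c$ does not depend on the design. The suprema may be restricted to sets $G\subseteq[1/8,7/8]^N$ with $\lambda(G)\ge c$.*

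We use the hypercube method of Assouad (1983). MT also average over shifts, in their case finitely many vertical ones. The difference is that the bound (5.1) below is linear in the number of design points, so it can be averaged directly.

PROOF. Let $\alpha(G,G')=\int\sqrt{dP_G\,dP_{G'}}$ be the affinity between the laws of the whole sample, and let $\nu$ be the number of points $X_i$ in $G\,\Delta\,G'$. We claim that

$$1-\alpha(G,G')\le\begin{cases}4a^2E\nu&\text{in Model 1},\\ 4na^2d(G,G')/Z_G&\text{in Model 2}.\end{cases}\tag{5.1}$$

In Model 1, conditioning on the design gives

$$\alpha=E(1-4a^2)^{\nu/2}\ge E(1-4a^2)^\nu\ge1-4a^2E\nu .$$

In Model 2, $\alpha=\cos^n\theta$, where $\theta$ is the angle between $\sqrt{b_G}$ and $\sqrt{b_{G'}}$ in $L_2(Q)$. The squared distance from $\sqrt{b_G}$ to the line spanned by $\sqrt{b_{G'}}$ is

$$Z_G\sin^2\theta\le\big\|\sqrt{b_G}-\sqrt{b_{G'}}\big\|_2^2=\big(1-\sqrt{1-4a^2}\big)\,d(G,G')\le4a^2d(G,G').$$

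Since $\alpha\ge\cos^{2n}\theta\ge1-n\sin^2\theta$, the claim follows.

Put $h=c_0\varepsilon^{1/\gamma}$, with $c_0\in(0,1]$ to be chosen, and take the sets $T_j$ and $T(\omega)$ of Lemma A.2. The common volume $\tau$ of $T_1,\dots,T_M$ satisfies $na^2\tau\le Cc_0^{\gamma+N-1}$. As a prior take $G=z+T(\omega)$, where $z$ is uniform on $[1/4,3/4]^N$ and $\omega$ is an independent, uniformly distributed subset of $\{1,\dots,M\}$. Write $\mathbf P$ and $\mathbf E$ for probability and expectation over $z$, $\omega$ and the data. Let

$$\ell_j=\lambda\big((\hat G\,\Delta\,G)\cap(z+T_j)\big).$$

Fix $j$. For $\omega\not\ni j$, pair $G=z+T(\omega)$ with $G'=z+T(\omega\cup\{j\})$. A given point lies in $z+T_j$ with probability at most $2^N\tau$, so in Model 1 the average of $E\nu$ over $z$ is at most $2^Nn\tau$. In Model 2, $Z_G\ge\lambda(T_0)/2\ge c$. By (5.1), in either model the average of $\alpha(G,G')$ over $z$ and $\omega$ is at least $1-Cna^2\tau$. Choose $c_0$ so that this is at least $3/4$.

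For every sample, the values of $\ell_j$ at $G$ and at $G'$ add up to $\tau$. Hence

$$E_G\,\ell_j+E_{G'}\ell_j\ge\tau\int\min(dP_G,dP_{G'})\ge\frac\tau2\,\alpha^2(G,G').$$

The last step is Le Cam's inequality, which is the Cauchy–Schwarz inequality applied to $\sqrt{\min}\cdot\sqrt{\max}$. Averaging gives $\mathbf E\,\ell_j\ge(\tau/4)(3/4)^2\ge\tau/8$.

Thus $\ell=\sum_j\ell_j$ takes values in $[0,M\tau]$ and has mean at least $M\tau/8$, so $\mathbf P\{\ell\ge M\tau/16\}\ge1/16$. It remains to note that $d(\hat G,G)\ge\ell$ and $M\tau\ge ch^\gamma=cc_0^\gamma\varepsilon$. □

REMARK 3. In case (iii) of Theorem 4.1, the bound (4.1) cannot hold in general with a constant free of $\delta$, even if $a_n\to0$ and $n$ is large. Take $\gamma=1$ and $L$ so large that $\mathscr G_{1,L}$ contains all cubes $[0,s]^N$, $0<s\le1$ (parametrise them radially, as in Lemma A.2). For large $R$, put $na_n^2=R$ and $\delta=R^{-2}$. Let $G_0\subset G_1=\mathscr D$ be the cubes of volumes $\delta$ and $1-\delta$.

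For $n\ge16R$ all normalising constants are at least $1/4$, and $f_\varnothing=f_Q=1$. The calculation for (5.1) shows that $\alpha(G_0,\varnothing)$ and $\alpha(G_1,Q)$ are at least $1-16/R$. So $P_{G_0}$ and $P_{G_1}$ are within $O(R^{-1/2})$ of the same law in total variation. For $q=1$, every estimator therefore has risk at least $1/2-O(R^{-1/2})$ at $G_0$ or at $G_1$. But $\varepsilon_n=R^{-1/N}$ is arbitrarily small.

## APPENDIX

The two lemmas below are purely geometric. The homotopy argument and the constructions with bumps and caps go back to Dudley (1974). We quote two covering bounds, each valid for $0<r\le1$.

(a) Consider the functions on $U$ whose derivatives of order at most $k$ are bounded by $L'$ and whose derivatives of order $k$ are Hölder continuous with exponent $\gamma-k$ and constant $L'$. They can be covered by $\exp(C'r^{-(N-1)/\gamma})$ balls of radius $r$ in the supremum norm, where $C'=C'(N,\gamma,L')$ [Kolmogorov and Tikhomirov (1961); van der Vaart and Wellner (1996), Theorem 2.7.1].

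(b) The nonempty closed convex subsets of $Q$ can be covered by $\exp(Cr^{-(N-1)/2})$ balls of radius $r$ in the Hausdorff metric [Bronshtein (1976)].

LEMMA A.1. *For $0<\varepsilon\le1$ there is a family $\mathscr N$ of at most $\exp(K\varepsilon^{-(N-1)/\gamma})$ closed subsets of $Q$ such that every $G\in\mathscr G$ lies in some $B\in\mathscr N$ with $\lambda(B\setminus G)\le\varepsilon$.*

PROOF. Write $A^r$ for the closed $r$-neighbourhood of $A$. It is enough to achieve $\lambda(B\setminus G)\le Cr$ with $\exp(Cr^{-(N-1)/\gamma})$ sets, and then to take $r=c\varepsilon$.

Let $\varphi$ be a coordinate of $g\circ F_i$, where $g\in\mathscr F_{\gamma,L}$. Its Taylor polynomial of degree $k$ at 0 differs from $\varphi$ by at most $C$ on $U$. This polynomial is therefore bounded on $U$ and has bounded coefficients. It follows that all derivatives of $\varphi$ up to order $k$ are bounded by $C$, and that $\varphi$ is $C$-Lipschitz (for $k=0$ this is the hypothesis).

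By (a), applied to the $NJ$ functions $\varphi$, the class $\mathscr F_{\gamma,L}$ splits into $\exp(Cr^{-(N-1)/\gamma})$ parts of diameter at most $r$ in the supremum norm. Choose $g_0$ in each part, and put

$$\Gamma=(\operatorname{range}g_0)^r,\qquad B=(G(g_0)\cup\Gamma)\cap Q.$$

By the Lipschitz bound, $Cr^{1-N}$ balls of radius $2r$ cover $\Gamma$, so $\lambda(\Gamma)\le Cr$. If $g$ is in the same part as $g_0$, the homotopy $(1-t)g_0+tg$ stays in $\Gamma$. Hence $G(g)$ and $G(g_0)$ coincide outside $\Gamma$. For $G=G(g)\cap Q$ this gives $G\subseteq B$ and $B\setminus G\subseteq\Gamma$.

For nonempty convex $G$, let $G_0$ be a centre from (b) within Hausdorff distance $r$ of $G$, and put $B=G_0^r\cap Q$. Then $G\subseteq B\subseteq G^{2r}$. By Steiner's formula and the monotonicity of its coefficients, $\lambda(G^{2r}\setminus G)\le\lambda(Q^{2r}\setminus Q)\le Cr$. Finally, add the empty set to $\mathscr N$. □

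LEMMA A.2. *For $0<h\le1$ there are disjoint Borel subsets $T_0,T_1,\dots,T_M$ of the ball $\{|x|\le1/8\}$ such that*

$$\lambda(T_0)\ge c,\qquad\lambda(T_1)=\dots=\lambda(T_M)=\tau\le Ch^{\gamma+N-1},\qquad M\tau\ge ch^\gamma .$$

*Moreover, with $T(\omega)=T_0\cup\bigcup_{j\in\omega}T_j$, the set $z+T(\omega)$ belongs to $\mathscr G$ for all $\omega\subseteq\{1,\dots,M\}$ and $z\in[1/4,3/4]^N$.*

PROOF. Choose a maximal set of points $u_1,\dots,u_M\in S^{N-1}$ with mutual distances greater than $2h$. The balls of radius $2h$ about them cover the sphere, so $M\ge ch^{1-N}$. The bounds on $\tau$ and $M\tau$ will thus hold if $\tau$ is of exact order $h^{\gamma+N-1}$.

In the convex case put $\rho=1/8$ and

$$T_j=\{x:|x|\le\rho,\ \langle x,u_j\rangle>\rho(1-h^2/2)\},\qquad j=1,\dots,M.$$

These caps are disjoint, since $|x/\rho-u_j|<h$ on $T_j$. They have height of order $h^2$ and base radius of order $h$, so $\tau$ is of order $h^{N+1}$. Let $T_0$ be the rest of the ball of radius $\rho$; it contains the ball of radius $\rho/2$. Each $T(\omega)$ is the intersection of a closed ball with closed half-spaces, as required.

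In the smooth case fix a radial $C^\infty$ function $\eta:\mathbb R^N\to[0,1]$ that equals 1 for $|x|\le1/2$ and 0 for $|x|\ge1$. For a constant $\rho\le1/16$ and $u\in S^{N-1}$, put

$$r_\omega(u)=\rho\Big[1+h^\gamma\sum_{j\in\omega}\eta\Big(\frac{u-u_j}h\Big)\Big],\qquad g(u)=r_\omega(u)\,u.$$

Let $T_0=\{|x|\le\rho\}$ and $T_j=\{su:u\in S^{N-1},\ \rho<s\le r_{\{j\}}(u)\}$. The sets $T_1,\dots,T_M$ are disjoint and congruent, and integration in polar coordinates shows that $\tau$ is of order $h^{\gamma+N-1}$.

We check that $G(g)=T(\omega)$. The maps $tg$, $0\le t\le1$, contract $g$ inside $T(\omega)$, so $G(g)\subseteq T(\omega)$. Conversely, let $x\in T(\omega)$ lie off the range of $g$. Then the segment $[0,x]$ misses that range. In $\mathbb R^N\setminus\{0\}$ the map $g-x$ is therefore homotopic to $g$, and so to $u\mapsto u$. The last map is not null-homotopic, by Brouwer's theorem. Hence $x\in G(g)$.

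It remains to show that $z+g\in\mathscr F_{\gamma,L}$. Suppose first that the charts have bounded derivatives of each order. The bumps have disjoint supports, so their contribution to $g\circ F_i$ has derivatives of order $l\le k+1$ bounded by $C\rho h^{\gamma-l}$. Thus

$$|(g\circ F_i)^{(k)}(x)-(g\circ F_i)^{(k)}(y)|\le C\rho\big[|x-y|+\min(h^{\gamma-k},h^{\gamma-k-1}|x-y|)\big]\le C\rho|x-y|^{\gamma-k},$$

with $C$ independent of $\rho$. Choose $\rho$ so that $C\rho\le L$.

For arbitrary charts, take a closed spherical cap that misses the nowhere dense sets $\partial V_i$. Let $\pi:S^{N-1}\to S^{N-1}$ be smooth, homotopic to the identity and constant outside this cap. Then $\pi$ is onto and $G(g\circ\pi)=G(g)$. Each $\pi\circ F_i$ is constant outside a compact subset of $U$, so it has bounded derivatives. The preceding estimate therefore applies to $g\circ\pi$. □
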